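# When Are the Coordinates of Adam's Update I.I.D.? An Equipartition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. analyze Adam as sign descent with random magnitudes $u_t=|m_t|/(\sqrt{v_t}+\epsilon)$, which they assume to be i.i.d. across coordinates. We ask when Adam's own dynamics make this true. We study the discrete algorithm on smooth nonconvex losses with bounded gradients and independent noise coordinates, over long runs with a small learning rate and $1-\beta_2\ll1-\beta_1$. Up to dimension-free errors, the root mean square (RMS) of the update is at least $\sqrt{(1-\beta_1)/(1+\beta_1)}$, and three properties are equivalent: this minimum is attained; the coordinates have equal mean squares; the update is an i.i.d. Gaussian vector independent of the iterate. They hold for every such loss when the noise levels are equal. Otherwise the loss can transfer energy from noisy coordinates to quiet ones, and we determine exactly when this can break them.

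## 1 Introduction

We consider Adam [2] in the form

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\gamma\frac{m_t}{\sqrt{v_t}+\epsilon}.\tag{1}$$

Peng et al. [1] write the step as $-\gamma u_t\circ{\rm Sign}(m_t)$. Their dimension-free rate rests on their Condition 2, that the coordinates of $u_t$ are i.i.d. Their proof also treats $u_{t,j}$ as independent of $|\partial_jF(x_t)|$, and their bound divides by a lower bound $\bar v$ on $\mathbb E u_{t,j}$. They support the condition with a Kolmogorov–Smirnov test. That test draws both samples from one pool of coordinates, so it cannot detect differences between coordinates.

Existing theory does not settle the matter. Zhang and Liu [3] study the update when the gradients are Gaussian. Kosson et al. [4] derive the RMS value $\sqrt{(1-\beta_1)/(1+\beta_1)}$ by neglecting the true gradient. Kunin et al. [5] keep the gradient, but treat a diffusion model of momentum SGD on a quadratic. The difficulty is feedback: the gradient depends on past noise and couples the coordinates.

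**Table 1.** Results on the law of the update.

| Reference | Dynamics | Role of the loss | Conclusion |
|---|---|---|---|
| [3] | Adam | Gaussian gradient model | bounded variance |
| [4] | Adam | neglected | approximate RMS |
| [5] | diffusion model of SGD | quadratic | stationary law |
| [1] | Adam | nonconvex | i.i.d. assumed |
| This paper | Adam | nonconvex | RMS floor and criterion for i.i.d. |

Our contributions are as follows.

- We prove a lower bound on the update RMS. The excess over it controls the distance from the update to an i.i.d. Gaussian vector independent of the iterate.
- We show that identically distributed magnitudes are automatically nearly independent, both of each other and of the gradient.
- We find when the loss can destroy this property, with matching upper and lower bounds for two equally frequent noise levels.

## 2 Preliminary

### 2.1 Notation

Put $a=1-\beta_1$, $b=1-\beta_2$ and $\tau=\sqrt{a/(1+\beta_1)}$. Vector operations are coordinatewise, and

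$$G_t=\nabla F(x_t),\qquad s_t=\sqrt{v_t}+\epsilon,\qquad w_t=m_t/s_t,\qquad z_t=w_t/\tau .$$

We write ${\rm avg}=\frac1d\sum_{j=1}^d$ and $\bar{\mathbb E}X_t=\frac1{T-2}\sum_{t=3}^T\mathbb EX_t$. Let $\langle p,q\rangle_*={\rm avg}\,\bar{\mathbb E}[p_{t,j}q_{t,j}]$, with norm $\|\cdot\|_*$. Define

$$\kappa_j=\bar{\mathbb E}z_{t,j}^2,\qquad K={\rm avg}\,\kappa_j,\qquad W_p^p=\tfrac1d\,\bar{\mathbb E}\,\mathcal W_p^p\big({\rm law}(z_t\mid x_t),\,\mathcal N(0,I_d)\big),$$

where $\mathcal W_p$ is the $p$-Wasserstein distance for the $\ell_p$ norm. The update RMS is $\tau\sqrt K$. The number $W_p$ is the least per-coordinate error in coupling $z_t$ to a standard Gaussian vector independent of $x_t$.

### 2.2 Details of Adam

We run (1) for $t\ge1$ with $m_0=v_0=0$, $\epsilon\ge0$, $\beta_1,\beta_2\in(0,1)$ and $\beta_1^2<\beta_2$. As in [1], there is no bias correction, and Cauchy–Schwarz gives $|w_{t,j}|\le a/\sqrt{b(1-\beta_1^2/\beta_2)}$. The stochastic gradient is

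$$g_t=G_t+\sigma(x_t)\circ\zeta_t,$$

with i.i.d. vectors $\zeta_t$. Let $\mathcal F_t$ be generated by $x_1,\zeta_1,\dots,\zeta_t$.

### 2.3 Assumptions and Conditions

Fix $B\ge1$.

**Assumption A** [Random initialization]. The point $x_1$ is independent of the noise and has a bounded density and a finite fourth moment.

**Assumption B.1** [Linear growth]. $\|\nabla F(x)\|_2=O(1+\|x\|_2)$.

**Assumption B.2** [Smoothness]. $F$ is $C^2$ and bounded below, $\|\nabla^2F\|_{\rm op}\le L$, and $\|\nabla F\|_\infty\le B$.

**Assumption C.1** [State-dependent Gaussian noise]. $\zeta_t\sim\mathcal N(0,I_d)$, $\inf_{j,x}\sigma_j(x)>0$, and $\|\sigma(x)\|_2=O(1+\|x\|_2)$.

**Assumption C.2** [Constant Gaussian noise]. $\zeta_t\sim\mathcal N(0,I_d)$, and the $\sigma_j\in[1,B]$ are constants.

**Assumption C.3** [Non-Gaussian noise]. The $\sigma_j\in[1,B]$ are constants. The coordinates of $\zeta_t$ are independent, with mean $0$, variance $1$, densities at most $B$, and $\mathbb Ee^{\xi\zeta_{t,j}}\le e^{B^2\xi^2/2}$ for all $\xi$. In this case we also require $\nabla^2F$ to be $(BL/\gamma)$-Lipschitz in operator norm.

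The growth bounds in B.1 and C.1 follow from the $(L_0,L_1,q)$-smoothness and $p$-affine variance of [1]. The bound $\sigma_j\ge1$ only fixes units, since scaling $F,\sigma,\epsilon$ together leaves the iterates unchanged.

**Condition 2** [1]. For every $t$, the coordinates of $u_t=|w_t|$ are i.i.d.

This condition is our object of study and is not assumed.

## 3 Main Result

The first theorem holds at every learning rate and horizon. It involves the normalized response of the update to the latest gradient:

$$J_{t,j}=\frac{\sigma_j(x_t)}a\frac{\partial w_{t,j}}{\partial g_{t,j}}=\frac{\sigma_j(x_t)}{s_{t,j}}\Big(1-\frac ba\,\frac{w_{t,j}g_{t,j}}{\sqrt{v_{t,j}}}\Big),\qquad \mu={\rm avg}\,\bar{\mathbb E}|J_{t,j}-1|.$$

When $b\ll a$, the number $\mu$ measures how well $s_t$ tracks the noise level. Theorem 3.2 bounds it.

**Theorem 3.1.** *Under A, B.1 and C.1, there is $0\le\omega_T=O(\ln T/T)$ such that, for all $T\ge3$,*

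$$\tau\sqrt K\ge\frac{(1-\mu)(1-\beta_1)}{\sqrt{1-\beta_1^2\beta_2^2e^{-2\omega_T}}},\qquad W_1\le\sqrt{K-1+2\mu+\frac{b+\omega_T}a}+\mu .$$

For constant noise levels, let $\bar\sigma={\rm avg}\,\sigma_j$ and $\delta_p=({\rm avg}|\sigma_j-\bar\sigma|^p)^{1/p}$, with $\delta_\infty$ the maximum deviation. Put $D={\rm diag}(\sigma)$, $\bar H=\bar{\mathbb E}\nabla^2F(x_t)$, and

$$\Gamma={\rm avg}\,(\bar\sigma-\sigma_j)\kappa_j,\qquad \chi=\frac{\|D\bar H-\bar HD\|_{\rm nuc}}{dL},\qquad\theta=\min\Big\{1,\frac{\gamma L}{1-\beta_1}\Big\}.$$

Here $\|\cdot\|_{\rm nuc}$ is the sum of singular values, so $\chi$ measures how strongly the loss couples different noise levels. Condition 2 implies $\Gamma=0$. The error parameter is

$$\rho=\gamma L+\epsilon+\sqrt{b/a}\ \ \text{under C.2},\qquad \rho=\gamma L+\epsilon+\sqrt{b/a}+a^{1/4}\ \ \text{under C.3}.$$

From now on, $\rho_0,c,C$ denote positive constants depending only on $B$.

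**Theorem 3.2.** *Assume A, B.2, and C.2 or C.3. Let $\beta_1\ge1/2$ and $\rho\le\rho_0$. For all sufficiently large $T$,*

$$\mu\le C\rho,\qquad K\ge1+cW_1^2-C\rho,$$

$$c\big(|K-1|+W_1^2+\theta\chi^2\big)-C\rho\ \le\ \Gamma\ \le\ C\min\{\delta_2^2,\ \theta\delta_\infty^2\}+C\rho .$$

Below, a *sequence* means a sequence of instances of Theorem 3.2 with common $B$, arbitrary dimensions, $\rho\to0$, and $T$ sufficiently large for each instance.

**Corollary 3.3** (Equipartition). *Along any sequence, the following are equivalent:*

1. ${\rm avg}|\kappa_j-K|\to0$;
2. $K\to1$;
3. $W_2\to0$.

*Condition 2 implies all three, and each implies $\theta\chi^2\to0$.*

We call these equivalent properties *equipartition*.

**Corollary 3.4** (When equipartition holds). *Work in the setting of Theorem 3.2.*

**Case 1: No coupling between noise levels.** *If $F$ is a sum of functions, each depending on coordinates of a single noise level, then $|K-1|+W_1^2\le C\rho$. This covers every $F$ when the $\sigma_j$ are equal.*

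**Case 2: Worst-case coupling.** *For every $\sigma$ and $L$, some admissible convex loss has $\Gamma\ge c\theta\delta_1^2-C\rho$. If the $\sigma_j$ equal $\bar\sigma\pm\delta$, each on half of the coordinates, and $\rho\le c\theta\delta^2$, then this loss has*

$$c\theta\delta^2\le K-1\le C\theta\delta^2 .$$

*Along a sequence, equipartition holds for every choice of admissible losses if and only if $\min\{\theta,\delta_2\}\to0$.*

**Finding 1.** For $\beta_1=0.9$ the floor is $\tau\approx0.229$, near the lower end of the range $0.2$ to $0.4$ reported for AdamW in [6]. Within our model, measuring the RMS suffices to test equipartition.

**Finding 2.** Under Condition 2, the long-run mean magnitude is $\tau(\sqrt{2/\pi}+O(\sqrt\rho))$. With or without the condition it is $O(\sqrt{1-\beta_1})$. So $\bar v$ cannot stay bounded below on long runs as $\beta_1\to1$.

**Finding 3.** Under equipartition, the sign of the momentum is asymptotically no better than a coin flip. Indeed, if $z_jG_j>0$, the coupled Gaussian $N$ satisfies $N_j\,{\rm Sign}(G_j)>-\xi$ or $|z_j-N_j|\ge\xi$. Markov's inequality and optimization over $\xi>0$ give

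$${\rm avg}\,\bar{\mathbb E}\,\mathbf 1\{m_{t,j}G_{t,j}>0\}\le\tfrac12+2\sqrt{W_1}.$$

**Finding 4.** Since $\Gamma\ge-C\rho$, equipartition can fail in only one direction: noisier coordinates take smaller steps on average. The effect reaches its full order at $\gamma L\asymp1-\beta_1$.

## 4 Proof Sketch

For fixed noise, one Adam step multiplies volume in the space of states $S_t=(x_t,m_t,v_t)$ by $(\beta_1\beta_2)^d$, whatever the loss. The entropy of $S_t$ grows at most logarithmically. Hence the state holds, on average, at most about $d\ln\frac1{\beta_1\beta_2}$ nats about the latest noise. Define

$$y_t=\mathbb E[\zeta_t\mid S_t]\big/\sqrt{1-\beta_1^2},\qquad\text{so that}\quad\mathbb E[y_t\mid x_t]=0.$$

The information bound says that $\|y\|_*^2$ is at most about $1$. Integration by parts gives $\mathbb E[y_jf(z)]\approx\mathbb E\partial_jf(z)$. Therefore $\|y-z\|_*^2$ is at most about $K-1$. When this is small, $z$ nearly satisfies Stein's characterization of the Gaussian law.

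An energy balance gives ${\rm avg}\,\sigma_j(\kappa_j-1)\le C\rho$. Equal values of $\kappa_j$ therefore force $K\approx1$. Finally, the balance of the angular momentum $m_t^\top\Phi G_t$, with $\Phi$ antisymmetric, produces the commutator $\chi$.

## 5 Conclusion

In the regime studied here, Adam's update is asymptotically i.i.d. in mean square exactly when its RMS is minimal. Equal noise levels guarantee this for every admissible loss. With unequal levels, it is guaranteed only when $\gamma L\ll1-\beta_1$.

# Appendix

**Limitations.** The noise coordinates are independent and have densities. Theorem 3.2 also needs bounded gradients, constant noise levels and $b\ll a$, and its threshold on $T$ depends on the instance. For an individual loss, our necessary condition concerns the averaged Hessian, while our sufficient condition is pointwise.

## A Related Work

**The law of Adam's update.** The split into sign and magnitude is due to Balles and Hennig [7]. Diffusion models of Adam are developed in [8, 9, 10], and [11] studies the distributional behavior of Adam's ratio when $\beta_1=\beta_2$. The value $\tau$ is known from [4]. To our knowledge, its role as a lower bound under feedback and the characterization of equality are new.

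**Techniques.** Our energy identity is a fluctuation–dissipation relation in the style of Yaida [12]. Combining energy and entropy balances is standard for oscillators coupled to heat baths [13], and that analogy guides the proof. Baxendale [14] relates volume contraction to relative entropy for stochastic flows. Maclaurin et al. [15] count the bits erased by momentum decay. Lemma 2 is the generator form of Stein's method [16].

## B Theoretical Analysis

### B.1 Useful Lemmas

**Lemma 1.** *Under the assumptions of either theorem, there is $0\le\omega_T=O(\ln T/T)$ with*

$$\frac1{d(T-2)}\sum_{t=3}^TI(\zeta_t;S_t)\le\ln\frac1{\beta_1\beta_2}+\omega_T .$$

**Proof.** Let $h$ denote differential entropy. Bounded steps and linear growth give $\mathbb E\|S_t\|_2^2=O(t^4)$, so $h(S_t)\le O(\ln t)$.

We next show that $h(S_2)>-\infty$. The vector $(x_1,g_1,g_2)$ has a bounded density. So does $(x_2,g_1,g_2)$, because $x_2-x_1$ is a function of $g_1$. In each coordinate, the map $(g_1,g_2)\mapsto(m_2,v_2)$ is at most two-to-one, with Jacobian $2ab|\beta_1g_2-\beta_2g_1|$. Hence

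$$h(S_2)\ge h(x_2,g_1,g_2)+\sum_j\mathbb E\ln\big(2ab|\beta_1g_{2,j}-\beta_2g_{1,j}|\big)-d\ln2 .$$

This is finite, since $g_{2,j}$ has a uniformly bounded density given $\mathcal F_1$.

Fix $\zeta_t$. The map $S_{t-1}\mapsto S_t$ first translates $x$ by a function of $(m,v)$. It then scales $(m,v)$ by $(\beta_1,\beta_2)$ and translates them by a function of the new $x$. By Fubini's theorem, it is a bijection that multiplies Lebesgue measure by $(\beta_1\beta_2)^d$. Since $\zeta_t$ is independent of $S_{t-1}$,

$$I(\zeta_t;S_t)=h(S_t)-h(S_t\mid\zeta_t)=h(S_t)-h(S_{t-1})+d\ln\tfrac1{\beta_1\beta_2}.$$

All these entropies are finite by induction. Sum over $t$. ∎

**Lemma 2.** *Let $\phi$ be $1$-Lipschitz for the $\ell_1$ norm and $N\sim\mathcal N(0,I_d)$. There are $f_j$ with $|f_j|\le1$ and $|\partial_jf_j|\le1$ such that*

$$\phi(z)-\mathbb E\phi(N)=\sum_j\big(z_jf_j(z)-\partial_jf_j(z)\big).$$

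*Moreover, $\partial_jf_j$ is $\frac12$-Hölder in $z_j$ with an absolute constant.*

**Proof.** Put $Z_\alpha=\alpha z+\sqrt{1-\alpha^2}N$ and $f_j(z)=\int_0^1\mathbb E\partial_j\phi(Z_\alpha)\,d\alpha$. Differentiating the Gaussian density gives

$$\partial_jf_j(z)=\int_0^1\frac{\alpha}{\sqrt{1-\alpha^2}}\,\mathbb E[N_j\partial_j\phi(Z_\alpha)]\,d\alpha .$$

Both bounds follow, and integrating $\frac d{d\alpha}\mathbb E\phi(Z_\alpha)$ gives the identity. Shifting $z_j$ by $\xi$ changes the inner expectation by $O(\min\{1,|\xi|/\sqrt{1-\alpha^2}\})=O(|\xi|^{1/2}(1-\alpha^2)^{-1/4})$. Integrating proves the Hölder bound. ∎

### B.2 Proof of Theorem 3.1

We may assume $\mu<\infty$. Let $\hat\zeta_t=\mathbb E[\zeta_t\mid S_t]$. The Gaussian maximum-entropy bound, applied to $\zeta_t-\hat\zeta_t$, gives $1-\mathbb E\|\hat\zeta_t\|_2^2/d\ge e^{-2I(\zeta_t;S_t)/d}$. By Jensen's inequality and Lemma 1,

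$$\|y\|_*^2\le\frac{1-\beta_1^2\beta_2^2e^{-2\omega_T}}{1-\beta_1^2}\le1+\frac{b+\omega_T}a.\tag{2}$$

Almost surely $v_{t-1}>0$. Given $\mathcal F_{t-1}$, the variable $z_{t,j}$ is then a smooth function of $\zeta_{t,j}$ alone, with bounded derivative $\sqrt{1-\beta_1^2}\,J_{t,j}$. For $f=f(z_t,x_t)$ with $\partial_jf=\partial f/\partial z_j$ bounded, Gaussian integration by parts gives

$$\mathbb E[y_{t,j}f\mid x_t]=\mathbb E[J_{t,j}\partial_jf\mid x_t].\tag{3}$$

In particular, $\langle y,z\rangle_*\ge1-\mu$. Cauchy–Schwarz and (2) prove the first claim. Expanding the square gives

$$\|y-z\|_*^2\le K-1+2\mu+(b+\omega_T)/a.$$

By Lemma 2 and (3), every $1$-Lipschitz $\phi$ satisfies

$$\mathbb E[\phi(z_t)\mid x_t]-\mathbb E\phi(N)\le\mathbb E\big[\|z_t-y_t\|_1+\|J_t-\mathbf 1\|_1\mid x_t\big].$$

Kantorovich duality, applied for each value of $x_t$, gives $W_1\le\|y-z\|_*+\mu$. ∎

### B.3 Proof of Theorem 3.2

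Write $\eta=\gamma L$ and $\beta=\beta_1$. Note that $b\le a$ and $a/2\le\tau^2\le a$.

The notation $X_t=O_{\rm m}(\xi)$ means $\|X_t\|_{L^k}\le C_k\xi$, uniformly in $j$ and in large $t$. Only finitely many orders $k$ are used, and $\rho_0$ is chosen small enough for these. Dropping finitely many times or shifting $t$ by one changes the averages below by $o(1)$ as $T\to\infty$. We absorb such terms into the positive error terms.

We first prove three lemmas, omitting the index $j$ where possible. Define

$$A_t=b\sum_{k\le t}\beta_2^{t-k}G_k^2\in[0,B^2],\qquad\tilde s_t=\sqrt{\sigma^2+A_t}+\epsilon,\qquad Q_t=w_{t-1}(s_t-s_{t-1}).$$

Then $\tilde s_t$ is $\mathcal F_{t-1}$-measurable and $0\le\tilde s_t-\sigma\le A_t+\epsilon$.

**Lemma 3.**

*(i) The variables $g_t,m_t,s_t,v_t^{-1/2},w_t$ are $O_{\rm m}(1)$. Also $s_t-\tilde s_t=O_{\rm m}(\sqrt b)$, $(s_t-\tilde s_t)z_t=O_{\rm m}(\rho)$, and $J_t=\sigma/\tilde s_t+O_{\rm m}(\rho)$.*

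*(ii) $\|Q_t\|_{L^2}+\|Q_t/s_t\|_{L^2}\le Cb(\|w_{t-1}\|_{L^2}+\sqrt a)$.*

*(iii) Let $f=f(z_t,x_t)$ have $|\partial_jf|\le1$. Under C.3, suppose also that $\partial_jf$ is $\frac12$-Hölder in $z_j$ with constant $C$. Then, for some $U_t=O_{\rm m}(\rho)$ not depending on $f$,*

$$\big|\mathbb E[y_{t,j}f-\partial_jf\mid x_t]\big|\le\mathbb E\big[|J_{t,j}-1|+U_t\mid x_t\big].$$

**Proof.** (i) We have $v_t=\sigma^2+A_t+M_t$, where

$$M_t=-\beta_2^t\sigma^2+b\sum_{k\le t}\beta_2^{t-k}\big(2\sigma G_k\zeta_k+\sigma^2(\zeta_k^2-1)\big).$$

The summands are martingale differences, so Burkholder's inequality gives $M_t=O_{\rm m}(\sqrt b)$. Also $|s_t-\tilde s_t|\le|M_t|$.

For negative moments, put $n=\lfloor1/b\rfloor$. The AM–GM inequality gives $v_t\ge\frac1{2e}\prod_{k=t-n+1}^t|g_k|^{2/n}$. The density bound gives $\mathbb E[|g_k|^{-1/2}\mid\mathcal F_{k-1}]\le1+4B$. By conditional Jensen, $\mathbb Ev_t^{-p}\le(2e)^p(1+4B)^{4p}$ whenever $n\ge4p$. The remaining claims follow from Minkowski's and Hölder's inequalities.

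(ii) We have $|s_t-s_{t-1}|\le b(g_t^2+v_{t-1})/\sqrt{v_{t-1}}$, so $Q_t(1+1/s_t)=O_{\rm m}(b)$. On the event $|M_{t-1}|\le1/2$, its absolute value is at most $Cb|w_{t-1}|(1+\zeta_t^2)$, and $\zeta_t$ is independent of $w_{t-1}$. The complement has probability $O(b^2)$ and contributes $O(b^{3/2})$ to the $L^2$ norm.

(iii) Under C.2 this follows from (3). Under C.3 we use the zero-bias transform [17]: for centered $\zeta$ of variance one, there is $\zeta^*$ with $\mathbb E[\zeta\phi(\zeta)]=\mathbb E\phi'(\zeta^*)$ for all absolutely continuous $\phi$ for which the expectations exist. In particular, $\mathbb E|\zeta^*|^k=\mathbb E|\zeta|^{k+2}/(k+1)$.

Replace $\zeta_{t,j}$ by an independent $\zeta^*$ and star the resulting quantities. Then (3) holds with $J_{t,j}^*\,\partial_jf(z_t^*,x_t)$ on the right. We have $m_t^*-m_t=O_{\rm m}(a)$, $v_t^*-v_t=O_{\rm m}(b)$ and $v_t^*\ge\beta_2v_{t-1}$. Thus $z_t^*-z_t=O_{\rm m}(\sqrt a)$ and $J_t^*-J_t=O_{\rm m}(b/a)$. Take $U_t=|J_t^*-J_t|+C|z_t^*-z_t|^{1/2}$. ∎

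**Lemma 4** (Energy balance). *Put*

$$q_j=\tfrac1a\bar{\mathbb E}[G_{t,j}(w_{t,j}+\beta w_{t-1,j})],\qquad e_j=\bar{\mathbb E}[(\tilde s_{t,j}-\sigma_j)z_{t,j}^2]\ge0 .$$

*Then $K\le C$, $\|G\|_*^2\le C(\eta+b)$, $\mu\le C\rho$, and*

$${\rm avg}\,q_j\le C\rho,\qquad{\rm avg}\,|q_j-e_j-\sigma_j(\kappa_j-1)|\le C\rho.\tag{4}$$

**Proof.** Multiplying $ag_t=m_t-\beta m_{t-1}$ by $w_t+\beta w_{t-1}$ gives

$$ag_t(w_t+\beta w_{t-1})=s_tw_t^2-\beta^2s_{t-1}w_{t-1}^2+\beta w_tQ_t .$$

We have $\mathbb E[\zeta_tw_{t-1}]=0$ and $\mathbb E[\zeta_tw_t]=a\,\mathbb E[y_tz_t]$. Average over time, divide by $a^2=(1-\beta^2)\tau^2$, and use Lemma 3(i) and (ii):

$$q_j=e_j+\sigma_j\big(\kappa_j-\bar{\mathbb E}[y_{t,j}z_{t,j}]\big)+O\big(\rho(1+\kappa_j)\big).\tag{5}$$

For both $G'=G_t$ and $G'=G_{t+1}$, smoothness gives

$$F(x_{t+1})-F(x_t)\le-\gamma\langle G',w_t\rangle+\tfrac12L\gamma^2\|w_t\|_2^2 .$$

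Since $F$ is bounded below, telescoping yields

$$\langle G',w_t\rangle_*\le\tfrac12\eta\tau^2K+o(1),\qquad{\rm avg}\,q_j\le\tfrac12\eta K+o(1).\tag{6}$$

Lemma 3 gives $\bar{\mathbb E}[y_{t,j}z_{t,j}]=O(1)$. Hence (5) and (6) imply $K\le C+C\rho K$, so $K\le C$.

Next pair $G_t$ with the identity

$$ag_t/s_t=w_t-\beta w_{t-1}+\beta Q_t/s_t .$$

We have $g_t/s_t=g_t/\tilde s_t+O_{\rm m}(\sqrt b)$, and $\tilde s_t\le C$ is $\mathcal F_{t-1}$-measurable. So the left side gives at least $a(c\|G\|_*^2-C\sqrt b\,\|G\|_*)$. The right side gives

$$a\langle G_t,w_t\rangle_*-\beta\langle G_{t+1}-G_t,w_t\rangle_*+O(b\sqrt a\,\|G\|_*)\le Ca\big(\eta+\sqrt b\,\|G\|_*\big).$$

Therefore $\|G\|_*^2\le C(\eta+b)$. Lemma 3(i) now gives $\mu\le{\rm avg}\,\bar{\mathbb E}A_t+C\rho\le C\rho$. By Lemma 3(iii),

$${\rm avg}\,\big|\bar{\mathbb E}[y_{t,j}z_{t,j}]-1\big|\le C\rho.\tag{7}$$

Together with (5) and (6), this proves (4). ∎

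**Lemma 5** (Entropy balance). *For deterministic $\lambda_j\in(0,2B]$,*

$$c\,\|y-\lambda\circ z\|_*^2\le{\rm avg}\big[\lambda_j^2(\kappa_j-1)+(\lambda_j-1)^2\big]+C\rho .$$

**Proof.** Under C.2, expand the square and use (2) and (7).

Under C.3, let $\Lambda_j^*$ be the Legendre transform of $\Lambda_j(\xi)=\ln\mathbb Ee^{\xi\zeta_{t,j}}$. The noise coordinates are independent, so the Donsker–Varadhan inequality with linear test functions gives $\sum_j\mathbb E\Lambda_j^*(\mathbb E[\zeta_{t,j}\mid S_t])\le I(\zeta_t;S_t)$. Put $\Psi_j(y)=2\Lambda_j^*(\sqrt{1-\beta^2}\,y)/(1-\beta^2)$. By Lemma 1,

$${\rm avg}\,\bar{\mathbb E}\Psi_j(y_{t,j})\le1+C\rho.\tag{8}$$

Sub-Gaussianity gives $\Psi_j(y)\ge y^2/B^2$, so $\|y\|_*\le C$. Let $P=a^{-1/4}$. Since $\Lambda_j(\xi)\le\xi^2/2+C|\xi|^3$ for $|\xi|\le1$, we also have $\Psi_j(y)\ge(1-C\rho)y^2$ for $|y|\le4B^2P$.

Let $\psi=\psi(Z)=P\tanh(Z/P)$. We claim that, for all real $y$ and $Z$,

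$$\Psi_j(y)-2y\psi+Z^2\ge\frac{(y-Z)^2}{4B^2}-C\rho y^2.\tag{9}$$

If $|y|\le4B^2P$, use $y^2-2y\psi+Z^2\ge(y-\psi)^2+(Z-\psi)^2$, which holds because $\psi$ lies between $0$ and $Z$. Otherwise $2|y\psi|\le y^2/(2B^2)$, so the left side is at least $(y^2+Z^2)/(2B^2)$. This proves (9).

Since $\psi'(Z)\ge1-Z^2/P^2$, Lemmas 3(iii) and 4 give

$${\rm avg}\,\bar{\mathbb E}[y_{t,j}\psi(\lambda_jz_{t,j})]\ge{\rm avg}\,\lambda_j-C\rho.$$

Average (9) with $Z=\lambda_jz_{t,j}$ and apply (8). ∎

We now prove the theorem. Put $r=\|y-z\|_*$ and $\Delta=|\Gamma|+\rho$.

**Step 1: Distance to the Gaussian law.** Lemma 5 with $\lambda_j=1$ gives

$$cr^2\le K-1+C\rho.\tag{10}$$

In particular, $r\le C$ and $K\ge1-C\rho$. The duality argument of Section B.2, with Lemma 3(iii) in place of (3), gives $W_1\le r+C\rho$. Hence $K\ge1+cW_1^2-C\rho$.

Since ${\rm avg}\,\sigma_j(\kappa_j-1)=\bar\sigma(K-1)-\Gamma$, (4) gives

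$$\bar\sigma(K-1)+{\rm avg}\,e_j\le\Gamma+C\rho.$$

It follows that $\Gamma\ge-C\rho$, that $\Delta\le\Gamma+C\rho$, and that

$$|K-1|+W_1^2+r^2+{\rm avg}\,e_j\le C\Delta.\tag{11}$$

**Step 2: The commutator.** If $\eta<b$, then $\theta\le\rho$ and $\chi\le2B$, so $\theta\chi^2\le C\Delta$. Suppose now that $\eta\ge b$.

For antisymmetric $\Phi$ we have ${\rm tr}(D\Phi\bar H)=\frac12{\rm tr}(\Phi(\bar HD-D\bar H))$. By norm duality, choose a deterministic antisymmetric $\Phi$ with $\|\Phi\|_{\rm op}\le1$ and ${\rm tr}(D\Phi\bar H)=-dL\chi/2$.

Write $m_t=\tau(\sigma\circ y_t+\Xi_t)$, where

$$\Xi_t=(s_t-\tilde s_t)\circ z_t+(\tilde s_t-\sigma)\circ z_t+\sigma\circ(z_t-y_t).$$

Lemma 3(i) and (11) give $\|\Xi\|_*\le C\sqrt\Delta$. Let

$$f=\Phi(G_{t+1}-G_t)=\Phi\big(\nabla F(x_t-\gamma\tau z_t)-\nabla F(x_t)\big).$$

Then $\|f\|_*\le C\eta\tau$ and $\partial_jf_j=-\gamma\tau(\Phi\nabla^2F(x_{t+1}))_{jj}$. Lemma 3(iii) applies to $f_j/(\eta\tau)$. Under C.3, the Hölder condition comes from the Lipschitz Hessian. We obtain $\langle\sigma\circ y,f\rangle_*=\eta\tau(\chi/2+O(\rho))$, and so

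$$\langle m,f\rangle_*\ge\eta\tau^2\big(\chi/2-C\sqrt\Delta\big).\tag{12}$$

On the other hand, $G_t^\top\Phi G_t=0$, so $\mathbb E[m_t^\top\Phi G_t\mid\mathcal F_{t-1}]=\beta m_{t-1}^\top\Phi G_t$. Averaging over time and using $\mathbb E[y_t\mid x_t]=0$ gives, up to $o(1)$,

$$\beta\langle m,f\rangle_*=a\langle m,\Phi G\rangle_*=a\tau\langle\Xi,\Phi G\rangle_*\le Ca\tau\sqrt{\eta\Delta}.$$

With (12), this yields $\chi\le C\sqrt\Delta\,(1+\sqrt{a/\eta})$, so $\theta\chi^2\le C\Delta$. Together with (11), this proves the lower bound on $\Gamma$.

**Step 3: The bound by $\delta_2^2$.** In Lemma 5, take

$$\lambda_j^2=\frac{(B+1)\sigma_j-\bar\sigma}{B\bar\sigma}\in(0,B+1].$$

Then $|\lambda_j-1|\le|\lambda_j^2-1|\le2|\sigma_j-\bar\sigma|$. By (4),

$${\rm avg}\,\lambda_j^2(\kappa_j-1)=\frac{B\,{\rm avg}\,\sigma_j(\kappa_j-1)-\Gamma}{B\bar\sigma}\le-\frac\Gamma{B\bar\sigma}+C\rho .$$

The left side of Lemma 5 is nonnegative, so $\Gamma\le4B^2\delta_2^2+C\rho$.

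**Step 4: The bound by $\theta\delta_\infty^2$.** We have $\Gamma\le\delta_\infty\,{\rm avg}|\kappa_j-1|$, and we bound this average in two ways. First, (7) gives ${\rm avg}|\kappa_j-1|\le r\sqrt K+C\rho$. Second, $\mathbb E[y_t\mid x_t]=0$ implies

$$aq_j=(1+\beta)\tau\,\bar{\mathbb E}[G_{t,j}(z_{t,j}-y_{t,j})]+\beta\,\bar{\mathbb E}[(G_{t+1,j}-G_{t,j})w_{t,j}]+o(1).$$

By Lemma 4, ${\rm avg}|q_j|\le Cr\sqrt{\eta/a}+C\rho$. Using (4), $e_j\ge0$ and $K\ge1-C\rho$, we get

$${\rm avg}|\kappa_j-1|=2\,{\rm avg}(\kappa_j-1)_+-(K-1)\le2\,{\rm avg}|q_j|+C\rho .$$

The two estimates together give

$$\Gamma\le C\delta_\infty\sqrt\theta\,r+C\rho.\tag{13}$$

By Step 1, $r^2\le C(\Gamma+C\rho)$. Young's inequality now gives $\Gamma\le C\theta\delta_\infty^2+C\rho$. ∎

### B.4 Proof of Corollary 3.3

Condition 2 makes all the $\kappa_j$ equal, which gives property 1. Property 1 gives $\Gamma\to0$, so Theorem 3.2 gives $K\to1$ and $\theta\chi^2\to0$.

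Suppose $K\to1$. Then $W_1\to0$ by Theorem 3.2. Let $N$ attain $W_1$ and put $X=z-N$. We have $\|X\|_*^2=K-1-2\langle X,N\rangle_*$ and $\|X\|_*\le C$. Hölder's inequality gives $|\langle X,N\rangle_*|\le3^{1/4}\sqrt{W_1\|X\|_*}\to0$. Hence $W_2\to0$.

Finally, ${\rm avg}(\sqrt{\kappa_j}-1)^2\le W_2^2$, so property 3 implies property 1. ∎

### B.5 Proof of Corollary 3.4

**Case 1.** Write $F=\sum_kF_k$, where $F_k$ depends on the coordinates of the $k$-th distinct noise level $\sigma_{(k)}$. Each $F_k$ is a restriction of $F$ up to a constant. Therefore $\sum_kF_k/\sigma_{(k)}$ is $L$-smooth and bounded below, with gradient $D^{-1}\nabla F$.

The argument for (6), applied to this function, gives ${\rm avg}\,q_j/\sigma_j\le C\rho$. By (4), $K\le1+C\rho$. Combine this with $K\ge1+cW_1^2-C\rho$.

**Case 2.** Sort the $\sigma_j$, put $j'=d+1-j$, and take

$$F(x)=\sum_{j\le d/2}\frac2L\ln\cosh\frac{L(x_j+x_{j'})}2 .$$

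This loss is convex and satisfies B.2. Its Hessian is $L^2$-Lipschitz, and $L^2\le L/\gamma$. The Hessian consists of $2\times2$ blocks whose entries all equal $\frac L2(1-(\partial_jF)^2)$.

The sum $\sum_{j\le d/2}|\sigma_j-\sigma_{j'}|$ is the total absolute deviation from a median, which is at least $d\delta_1/2$. By Lemma 4,

$$\chi=\frac1d\sum_{j\le d/2}|\sigma_j-\sigma_{j'}|\big(1-\bar{\mathbb E}G_{t,j}^2\big)\ge\frac{\delta_1}2-C\rho .$$

Theorem 3.2 gives $\Gamma\ge c\theta\delta_1^2-C\rho$.

For two equally frequent levels, $\delta_1=\delta_\infty=\delta$. When $\rho/(\theta\delta^2)$ is small enough, (13) forces $r^2\ge c\theta\delta^2$. Then (10) gives $K-1\ge c\theta\delta^2$, and Theorem 3.2 gives the matching upper bound.

**The criterion.** If $\min\{\theta,\delta_2\}\to0$, Theorem 3.2 gives $K\to1$ for every choice of losses. Conversely, equipartition for the losses of Case 2 forces $\theta\delta_1^2\to0$. Since $\delta_2^2\le B\delta_1$, this implies $\min\{\theta,\delta_2\}\to0$. ∎
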